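# Random Rural Postman Problems with Zigzagging Option: A Logarithmic Threshold for Branch-and-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

Irnich (2008) observed that random rural postman instances need less branching when their components grow. We prove this effect and determine, up to a constant factor, where it ends. Our instances are square grids without diagonals, divided into $k$ components of $\ell\times\ell$ nodes. Edge types and costs are drawn independently from fixed finite distributions that satisfy a mild non-degeneracy condition. If $\ell\ge C\ln k$, generalized blossom inequalities alone solve the instance with high probability. If $2\le\ell\le c\ln k$, then with high probability every branch-and-cut proof of optimality that branches on variables or node degrees has at least $2^{\sqrt k}$ leaves, and $2^{\Omega(k)}$ leaves for fixed $\ell$. Here the cuts may include all blossom, connectivity, graphical TSP and K-C inequalities, and every inequality implied by parity and by connectivity among a fixed number of groups of components.

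*Key words:* postman problems, zigzagging, branch-and-cut, probabilistic analysis

## 1 Introduction

In the *undirected rural postman problem with zigzagging option* (URPPZ) of Irnich (2005, 2008), the edges of a graph $G=(V,E)$ have four types. Edges in $E^0$ need no service, edges in $E^1$ need one service traversal, and edges in $E^2$ need two. An edge in $E^3$ is serviced either by two traversals or by one zigzag traversal. The costs of deadheading through $e$, of servicing its two sides, and of zigzagging are $c_e^0$, $c_e^1$, $c_e^2$, and $c_e^3$. One seeks a cheapest closed walk that provides all services.

Irnich (2008) solves the URPPZ by branch-and-cut with generalized blossom inequalities and connectivity constraints. On his random grids, larger instances with the same number of required components have smaller gaps and smaller trees. With 25 components, for example, the average number of tree nodes falls from 144.9 on a $10\times10$ grid to 3.1 on a $20\times20$ grid. His explanation is that the deadheadings which repair parity also tend to connect large components. For the remaining gap, he suggests graphical TSP inequalities and the K-C inequalities of Corberán and Sanchis (1994, 1998).

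We show how far both ideas reach in the random grid model of Section 2, which has $k$ components of side length $\ell$. There are two results, with positive constants $\gamma$ and $\Gamma$. First, for $\ell\ge7$ no branching is needed, except with probability at most $2ke^{-\gamma\ell}$ (Theorem 1). Second, let $k$ be large and $\Delta=ke^{-\Gamma\ell}$. With probability at least $1-e^{-\Delta}$, every proof of optimality that branches on variables or node degrees has at least $2^\Delta$ leaves (Theorem 2). This remains true when both suggested families and all inequalities of bounded *order* (Section 2) are added. In terms of $n=|V|$, the transition takes place at $\Theta(n/\log^2n)$ components, with or without the additional cuts.

Earlier guarantees for rural postman problems concern the worst case. Examples are the randomized fixed-parameter algorithm of Gutin *et al.* (2013) and the data reduction of van Bevern *et al.* (2018). We know of no earlier probabilistic analysis of the relaxations studied here. The closest work is that of Frieze and Pegden (2017) and Pegden and Sevekari (2020). They obtain gaps for the random Euclidean TSP from small configurations that occur many times, and derive lower bounds for branch-and-bound. The use of many disjoint fractional gadgets to force large trees is also known from worst-case examples (Basu *et al.*, 2020).

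We follow this general scheme, but a gadget now consists of entire components. Prescribing all of its data has probability $e^{-\Theta(\ell^2)}$, which would only reach $\ell=O(\sqrt{\log k})$. We prescribe only $O(\ell)$ edges, in a way that depends on the rest of the instance. A penalty argument then replaces the lost independence.

Section 2 defines the models and instances. Section 3 provides two probabilistic tools. Section 4 treats large components. Section 5 constructs fractional solutions, and Section 6 derives the lower bounds from them. Section 7 concludes.

## 2 Models and Random Instances

### 2.1 The blossom model

Let $d_e=0,1,2,1$ for $e\in E^0,E^1,E^2,E^3$, respectively. The variable $x_e$ counts deadheadings. For $e\in E^3$, the value $y_e=1$ stands for separate service of the two sides; for other edges, $y_e=0$. Up to a constant, the cost is
$$c(x,y)=\sum_{e\in E}c_e^0x_e+\sum_{e\in E^3}(c_e^1+c_e^2-c_e^3)y_e .$$
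An *even solution* is a pair of an integer vector $x\ge0$ and a binary vector $y$ such that $(d+x+y)(\delta(v))$ is even at every node $v$. In these variables, Irnich's relaxation without connectivity constraints consists of $x\ge0$, $0\le y\le1$, and
$$x(\delta(S))+y(\delta(S)\setminus F)+|F|-y(F)\ge1 \tag{1}$$
for all $S\subseteq V$ and $F\subseteq\delta(S)\cap E^3$ with $d(\delta(S))+|F|$ odd.

Edmonds and Johnson (1973) proved that a non-negative vector with value at least 1 on every $T$-cut dominates a convex combination of $T$-joins. The edge splitting of Padberg and Rao (1982) transfers this to (1).

**Proposition 1** *For every point $(x,y)$ of the relaxation (1), some $(x',y)$ with $x'\le x$ is a convex combination of even solutions.*

**Proof:** Give the edges of $G$ the values $x_e$. For each $e=\{i,j\}\in E^3$, add a node $n_e$, a first half $\{i,n_e\}$ of value $y_e$, and a second half $\{n_e,j\}$ of value $1-y_e$. Let $T$ contain every $n_e$, and every $v\in V$ for which $d(\delta(v))$ plus the number of second halves at $v$ is odd.

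A $T$-cut containing both halves of an edge has value at least 1. The value of any other $T$-cut is the left-hand side of an inequality (1), where $F$ collects the edges whose second half is cut. Hence the vector dominates a convex combination of $T$-joins. Each join contains exactly one half of each $e\in E^3$, so equality holds on the halves. Reading a first half as $y_e=1$ turns each join into an even solution. ⋄

### 2.2 The instances

Divide the $q\ell\times q\ell$ grid, $\ell\ge2$, into $k=q^2$ *blocks* of $\ell\times\ell$ nodes. Edges inside a block are called *streets* and are required. Edges between blocks are called *links* and belong to $E^0$. The $\ell$ links between two neighboring blocks form a *side*. A *tour* is an even solution whose deadheaded links connect all blocks. Let $z^*$ and $z_0$ be the minimum costs of a tour and of an even solution.

Each link draws its cost from one fixed distribution. Each street draws its type and costs from another. All edges are independent, and we assume the following.

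- **(A1)** Both distributions have finite support. Deadheading costs are positive, and service costs are non-negative.
- **(A2)** Some deadheading cost, scaled to be 1, occurs with positive probability for a link, for a street of type 1, and for a street of type 2.

Let $p$ be the smallest of the three probabilities in (A2), and let $\Lambda\ge1$ bound all costs. Zigzag streets may occur with any probability compatible with (A2), including zero. Only the parity of $d$ matters, so streets of type 2 may also be declared non-required as long as each block stays connected.

### 2.3 Stronger relaxations

An inequality has *order at most $s$* if, for some partition of the blocks into at most $s$ classes, it holds for every even solution whose deadheaded links connect the classes. Inequalities (1) have order 1, and connectivity constraints have order at most 2.

A *graphical TSP inequality* is an inequality in the link variables that holds for all connected spanning Eulerian multigraphs of the graph obtained by shrinking each block (Cornuéjols *et al.*, 1985).

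For a *K-C inequality*, partition $V$ into $M_0,\dots,M_K$, $K\ge3$, such that $M_0\cup M_K$ and $M_1,\dots,M_{K-1}$ are non-empty unions of blocks. Choose $F\subseteq E^3\cap(M_0:M_K)$ with $d(M_0:M_K)+|F|$ even. Put $u_e=x_e+1-y_e$ on $F$ and $u_e=x_e+y_e$ elsewhere. With $\delta_i=\delta(M_0\cup\dots\cup M_{i-1})$, the inequality is
$$\sum_{i=1}^K u(\delta_i)-2u(M_0:M_K)\ge2(K-1). \tag{2}$$
Without zigzag edges, this is the inequality of Corberán and Sanchis.

Inequality (2) has order at most $K$. Indeed, take an even solution that connects the $K$ classes, and let $h=u(M_0:M_K)$. If $h=0$, all $u(\delta_i)$ are even and at most one vanishes. If $h\ge1$, any two cyclically consecutive numbers $u(\delta_i)-h$ sum to at least 2. The left-hand side is then at least $K+(K-2)h\ge2(K-1)$.

Let $P_s$ be the relaxation given by the variable bounds, all inequalities of order at most $s$, all graphical TSP inequalities, and all K-C inequalities. Let $z_s$ be its optimal value. For $s\ge1$, Proposition 1 gives $z_0\le z_s\le z^*$.

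A *branching tree* repeatedly splits a problem into $f\le\tau$ and $f\ge\tau+1$, with $\tau$ integer. Here $f$ is $x_e$, $y_e$, $x_e+y_e$, or the half degree $\frac12(d+x+y)(\delta(v))$. The tree *proves the bound $z$* if, at every leaf, all points of $P_s$ that satisfy the branching constraints cost at least $z$.

## 3 Local Changes of an Instance

The first tool prescribes an optimal solution on a set $U$ of streets, whatever the rest of the instance is. It resembles the finite-energy arguments of percolation theory (Burton and Keane, 1989).

**Proposition 2** *Let $U$ be a set of streets and $P\subseteq U$. Fix the data of all edges outside $U$. Let $\psi$ be a function of the link variables, with values in $[0,\infty]$, that is finite for some even solution. With probability at least $p^{|U|}$, all streets in $U$ have type 1 or 2 and deadheading cost 1, and some even solution $(\bar x,\bar y)$ with $\bar x|_U=\mathbf 1_P$ minimizes*
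$$c(x,y)+\psi(x)-x(U) \tag{3}$$
*over all even solutions.*

**Proof:** Form an auxiliary instance in which all streets of $U$ have type 2 and cost 0. Choose an even solution minimizing $c+\psi$ there. We may assume that its restriction to $U$ is $\mathbf 1_J$ for some $J\subseteq U$.

With probability at least $p^{|U|}$, the streets in $J\triangle P$ have type 1, the other streets of $U$ have type 2, and all have cost 1. Adding $\mathbf 1_{J\triangle P}$ to $x$ then turns each even solution of the actual instance into an even solution of the auxiliary instance, with value (3). Conversely, replacing $\mathbf 1_J$ by $\mathbf 1_P$ in the auxiliary optimum gives an even solution of the actual instance. For this solution, (3) equals the auxiliary optimum. ⋄

The second tool is the inequality of McDiarmid (1989). If a function $Z$ of $m$ independent variables changes by at most $\beta$ when one variable changes, then $\Pr(Z\le\mathbb EZ-t)\le\exp(-2t^2/(m\beta^2))$.

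The optimal values to which we apply it change by at most $4\Lambda$ when the data of one edge $e$ change. If $e$ is a street, set $y_e=0$ and choose $x_e\in\{0,1\}$ to preserve the parity of $d_e+x_e+y_e$. This raises the cost by at most $2\Lambda$. If $e$ is a link, its value in the optimal solutions considered is at most 4. Thus a difference $Z$ of two such optimal values satisfies
$$\Pr(Z\le\mathbb EZ-t)\le\exp\left(-\frac{t^2}{32\Lambda^2m}\right). \tag{4}$$

## 4 Large Components

For a side $\sigma$, let $z_\sigma$ be the minimum cost of an even solution with $x(\sigma)=0$.

**Proposition 3** *There is a $\gamma>0$, depending only on $p$ and $\Lambda$, such that $\Pr(z_\sigma=z_0)\le e^{-\gamma\ell}$ for every side $\sigma$ and every $\ell\ge7$.*

**Proof:** Suppose that the two blocks are horizontal neighbors. Choose $w=\lfloor\ell/7\rfloor$ disjoint windows of seven consecutive rows.

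In one window, take the links of $\sigma$ in the third and fifth rows, and call their four ends *terminals*. Let $P$ consist of the two vertical paths of length 2 that join terminals of the same block. Let $W$ contain the terminals and their neighbors within their own blocks, and let $U$ be the set of streets incident with $W$. Then $|W|=14$ and $|U|\le56$, and every link at $W$ belongs to $\sigma$.

Apply Proposition 2 with $\psi=0$ if $x(\sigma)=0$ and $\psi=\infty$ otherwise. Suppose its event occurs, and let $(x,y)$ attain $z_\sigma$. Comparison with $(\bar x,\bar y)$ in (3) gives $x(U)\le|P|=4$. At each node of $W$, the degrees of $x$ and $\bar x$ have the same parity. Hence the terminals are the only nodes of $W$ with odd degree in $x|_U$.

Decompose $x|_U$ into circuits and trails that pair up its odd nodes. A trail starting at a terminal ends at another terminal or outside $W$, so it has at least two edges. There are therefore at most two such trails. They must join the terminals in pairs, within their blocks, by paths of length 2. Consequently, $x|_U=\mathbf 1_P$.

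Call the window *good* if this event occurs and its two chosen links cost 1. Replacing $P$ by these links preserves evenness and saves 2. The replacements can be made in all good windows at once, so $z_\sigma-z_0$ is at least twice their number.

Now condition on all data except those of the at most $58w$ streets and links just considered. Each window is good with conditional probability at least $p^{58}$. The conditional expectation of $z_\sigma-z_0$ is thus at least $2wp^{58}$, and (4) gives
$$\Pr(z_\sigma=z_0)\le\exp\left(-\frac{wp^{116}}{464\Lambda^2}\right).$$
Since $w\ge\ell/14$, the claim follows. ⋄

**Theorem 1** *Assume (A1), (A2), and $\ell\ge7$. With probability at least $1-2ke^{-\gamma\ell}$, every optimal point of the relaxation (1) is a convex combination of optimal tours. Moreover,*
$$\mathbb E[z^*-z_0]\le4\Lambda ke^{-\gamma\ell}.$$

**Proof:** There are fewer than $2k$ sides. If $z_\sigma>z_0$ for all of them, every optimal even solution crosses every side and is a tour. Since deadheading costs are positive, Proposition 1 gives the first statement.

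For the second, take an optimal even solution and add two copies of one link on each side that it does not cross. This gives a tour. Each such side has $z_\sigma=z_0$ and adds at most $2\Lambda$ to the cost. ⋄

In the event of Theorem 1, a cutting-plane algorithm that stops at an optimal vertex satisfying (1) has found a tour. It needs neither connectivity constraints nor branching.

## 5 Fractional Solutions

Increasing $s$ only strengthens the relaxation, so assume $s\ge36$. Define the constants
$$D=4^{s+2}=3t+1,\qquad \lambda=\frac13-\frac1{6D},\qquad b=36D.$$

Where four blocks meet, four links form a cycle, which we call a *junction*. Index the blocks by pairs of integers. Junction $(i,j)$ is the one at blocks $(i,j)$, $(i+1,j)$, $(i,j+1)$, and $(i+1,j+1)$. Distinct junctions are node-disjoint, and all other links are isolated edges of the graph formed by the links.

Fix $\lfloor q/(b+2)\rfloor^2$ disjoint *patches* of $(b+2)\times(b+2)$ blocks. The inner $b\times b$ blocks of a patch form its *core*, and the other $4(b+1)$ blocks form its *frame*. Between each two consecutive frame blocks, choose the link farthest from the core. These links form the *ring* of the patch.

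For a patch $\Pi$, let $\varphi_\Pi$ have value 2 on the ring, value $\lambda$ on the links of the $(b+1)^2$ junctions inside $\Pi$, and value 0 elsewhere. With unit costs, $\varphi_\Pi$ spends about $4\lambda<4/3$ per block. Section 6 shows that a tour can be forced to spend about $4/3$.

A *plan* consists of an even solution $(x,y)$ and a set $\mathcal G$ of patches, such that the deadheaded links connect all blocks once each patch of $\mathcal G$ is shrunk. Its *point* is $(\hat x,y)$, where
$$\hat x=x+\sum_{\Pi\in\mathcal G}\varphi_\Pi,$$
and its cost is $c(\hat x,y)$. Tours are the plans with $\mathcal G=\varnothing$.

The next three propositions show that the point of every plan lies in $P_s$. Fix a plan; "core block" now refers to the patches of $\mathcal G$. Let $x^\circ$ be $x$ plus two copies of each of their rings. Then $(x^\circ,y)$ is even and connects all non-core blocks.

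For a non-empty set $A$ of core blocks, let $\partial A$ be the set of junctions that meet both $A$ and its complement. All of them lie inside patches of $\mathcal G$, and
$$|\partial A|\ge2\sqrt{|A|}. \tag{5}$$
To see this, note that $A$ occupies at least $\sqrt{|A|}$ rows or columns, say rows. Each such row contributes the upper left junction of its leftmost block and the upper right junction of its rightmost block.

**Proposition 4** *The point of a plan satisfies all inequalities of order at most $s$.*

**Proof:** Fix a partition of the blocks into at most $s$ classes. Adding 2 to a variable $x_e$ preserves evenness and connectivity. It therefore suffices to construct a random even solution $(X,y)$ that always connects the classes and has $\mathbb EX\le\hat x$.

Choose $\theta$ uniformly modulo $D$. *Select* junction $(i,j)$ if its residue $i+2j+\theta$ lies in $\{0,3,\dots,3t-3\}$. The four junctions of a block have consecutive residues, so at least one is selected. Selected junctions form diagonal chains $(i+r,j+r)$, $0\le r<t$. Each chain connects $3t+1=D$ blocks.

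Let $A$ be a non-empty union of classes that contains only core blocks. Call $A$ *bad* if no junction of $\partial A$ is selected. A bad set contains all blocks of a chain, so $|\partial A|\ge2\sqrt D$ by (5).

Each $A$ is bad with probability at most $1/D$. Indeed, let $(i,j)$ be the rightmost block in the top row of $A$. The junctions $(i,j)$, $(i-1,j)$, and $(i,j-1)$ belong to $\partial A$ and have consecutive residues. They are all unselected only if these residues are $3t$, $3t-1$, and $3t-2$, which determines $\theta$.

Obtain $X$ from $x^\circ$ by adding the selected junctions inside patches of $\mathcal G$ and, for each bad $A$, one uniformly random junction of $\partial A$. Junctions are cycles, so $(X,y)$ is even.

Suppose that $X$ does not leave some non-empty proper union of classes. Since $x^\circ$ connects the non-core blocks, this union or its complement contains only core blocks. That set is bad, and the junction added for it gives a contradiction. Hence $X$ connects the classes.

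Finally, the expected number of added copies of a junction is at most
$$\frac tD+2^s\cdot\frac1D\cdot\frac1{2\sqrt D}=\frac13-\frac1{3D}+\frac1{8D}\le\lambda. \qquad ⋄$$

**Proposition 5** *The point of a plan satisfies all K-C inequalities.*

**Proof:** Take a violated inequality (2) with $K$ minimal. Proposition 4 gives $K>36$. For $2\le i\le K-1$, merging $M_{i-1}$ and $M_i$ removes the term $u(\delta_i)$ and lowers the right-hand side by 2. By minimality, $u(\delta_i)<2$ at $(\hat x,y)$.

At the even solution $(x^\circ,y)$, the value $u(\delta_i)$ is even and no larger, hence zero. Thus $x^\circ$ leaves none of the sets $M_2,\dots,M_{K-2}$, and at most one of them contains non-core blocks. At least $(K-4)/2>16$ consecutive sets therefore consist of core blocks. Let $A$ be their union.

The cut $\delta(A)$ lies in the union of two of the cuts $\delta_2,\dots,\delta_{K-1}$, so $\hat x(\delta(A))<4$. But each junction of $\partial A$ has at least two links in $\delta(A)$. By (5) and $\lambda\ge1/4$,
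$$\hat x(\delta(A))\ge4\lambda\sqrt{|A|}>4,$$
a contradiction. ⋄

**Proposition 6** *The point of a plan satisfies all graphical TSP inequalities.*

**Proof:** After the blocks are shrunk, $x$ has even degrees. In each patch of $\mathcal G$, choose rows or columns with probability $1/2$ each. Along every core row, or every core column, add a path from frame to frame. At each step, use one of the two junction links of the side, each with probability $1/2$.

An even number of frame blocks now have odd degree. Add each ring link once or twice so that all degrees become even. The result is a connected spanning Eulerian multigraph. Each junction link is added with probability at most $1/4\le\lambda$, so $\hat x$ dominates the expectation. As before, domination suffices. ⋄

## 6 Small Components

### 6.1 The gap at the root

The *penalized cost* of a plan is its cost plus $|\mathcal G|$.

**Proposition 7** *For each patch $\Pi$, with probability at least $p^{10\ell(b+2)^2}$, every plan of minimum penalized cost has $\Pi\in\mathcal G$.*

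**Proof:** Call a node a *border node* if it lies in the first or last row or column of its block. Let $U$ be the set of streets incident with border nodes of blocks in $\Pi$. Within each block, these streets form a connected graph. Let $L$ be the set of links incident with the core of $\Pi$.

We have $|U|\le8\ell(b+2)^2$, and there are at most $2\ell(b+2)^2$ links inside $\Pi$. Condition on all these links having cost 1. If $x(L)=0$, let $\psi(x)$ be the minimum of
$$\sum_{\Pi'\in\mathcal G}\bigl(c(\varphi_{\Pi'},0)+1\bigr)$$
over all sets $\mathcal G\ni\Pi$ that meet the connectivity condition of a plan for $x$. If there is no such set, or if $x(L)>0$, let $\psi(x)=\infty$.

Apply Proposition 2 with $P=\varnothing$. Its event and the condition on the links together have at least the stated probability. Assume that both occur. The minimum $\mu$ of (3) is then the penalized cost of a plan with even solution $(\bar x,\bar y)$.

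All edges at a border node $v$ of the core lie in $U\cup L$, where $\bar x$ and $\bar y$ vanish. Hence $d(\delta(v))$ is even. It follows that $x(\delta(v))$ is even for *every* even solution.

Now take a plan $(x,y,\mathcal G)$ with $\Pi\notin\mathcal G$ and penalized cost $\nu$. We show $\nu>\mu$ in two steps.

*Step 1: The plan is expensive inside $\Pi$.* Consider the graph formed on the $b^2$ core blocks by the deadheaded links. Each of its components contains a block adjacent to the frame. A spanning forest thus has at least $b^2-4b$ links.

In $G$, these links form a forest whose components have at most four nodes. They therefore cover at least $\frac43(b^2-4b)$ nodes. Each covered node has $x$-degree at least 2, and all its edges lie in $U\cup L$. Summing degrees gives
$$x(U)+x(L)\ge\tfrac43(b^2-4b). \tag{6}$$

*Step 2: The plan can be converted.* Set $x$ to zero on $L$. Since $x(\delta(B))$ was even for every block $B$, it is now odd only for an even number of frame blocks. Correct these by adding a subset of the ring, at cost at most $4(b+1)$.

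Each block of $\Pi$ now has an even number of nodes with wrong parity, all of them border nodes. Correct these by adding streets of $U$, which does not affect (3). Finally, put $\Pi$ into $\mathcal G$, at a penalized cost of $4\lambda(b+1)^2+8(b+1)+1$. The minimality of $\mu$ yields
$$\mu\le\nu-x(U)-x(L)+4\lambda(b+1)^2+12(b+1)+1.$$
By the choice of $\lambda$ and $b$, we have $4\lambda(b+1)^2\le\frac43(b+1)^2-24b$. Together with (6), this gives $\mu\le\nu-4b+\frac{43}3<\nu$. ⋄

The events of Proposition 7 for different patches need not be independent. The penalty lets us use their probabilities nonetheless. Let $\hat z$ be the minimum cost of a plan, and put
$$g=\frac{k\,p^{10\ell(b+2)^2}}{4(b+2)^2}.$$

**Proposition 8** *If $q\ge b+2$, then $\mathbb E[z^*-\hat z]\ge g$, and*
$$\Pr(z^*-\hat z\le g/2)\le\exp\left(-\frac{g^2}{256\Lambda^2k\ell^2}\right).$$

**Proof:** Choose a plan of minimum penalized cost, with patch set $\mathcal G$. Tours carry no penalty, so $\hat z+|\mathcal G|\le z^*$. There are at least $k/(4(b+2)^2)$ patches, and Proposition 7 gives $\mathbb E|\mathcal G|\ge g$.

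A cheapest plan has $x_e\le2$ and hence $\hat x_e\le4$. Thus (4) applies to $z^*-\hat z$, with $m=|E|\le2k\ell^2$ and deviation $g/2$. ⋄

### 6.2 The size of the tree

Let $\kappa=2\Lambda((b+2)^2+1)$.

**Proposition 9** *Every branching tree that proves a bound $z\ge\hat z$ has at least $2^{(z-\hat z)/\kappa}$ leaves.*

**Proof:** To *resolve* a patch $\Pi\in\mathcal G$, remove it from $\mathcal G$ and add to $x$ two copies of a set of links inside $\Pi$ that connects its blocks. The result is again a plan. A *completion* of a plan arises by resolving any subset of its patches, possibly none.

Start at the root with a cheapest plan. We pass plans down the tree so that the points of all their completions satisfy the branching constraints met so far. Consider a split $f\le\tau$ or $f\ge\tau+1$. If all completions satisfy the same alternative, pass the plan to that child.

Otherwise, $f$ depends on links inside a patch $\Pi\in\mathcal G$. There is only one such patch. There are at most two such links, they lie on different sides, and their coefficients are positive. A completion adds between 0 and 2 to each of them.

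Since $\ell\ge2$, we can resolve $\Pi$ by a spanning tree that avoids these links. This minimizes $f$ over all completions. Resolving $\Pi$ by the same tree together with these links maximizes $f$. Both values are integers, so the first is at most $\tau$ and the second is at least $\tau+1$. Pass the two plans to the two children. Each costs at most $\kappa$ more than the current plan.

By Propositions 4–6, the points of all these plans lie in $P_s$. A plan that reaches a leaf must therefore cost at least $z$. Every path followed thus passes at least $(z-\hat z)/\kappa$ nodes at which both children are followed. ⋄

**Theorem 2** *Assume (A1) and (A2). For every $s\ge1$ there is a constant $\Gamma=\Gamma(s,p,\Lambda)$ such that the following holds for all $\ell\ge2$ and $k\ge\Gamma$. With $\Delta=ke^{-\Gamma\ell}$, we have $\mathbb E[z^*-z_s]\ge\Delta$. Moreover, with probability at least $1-e^{-\Delta}$,*

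1. *$z^*-z_s\ge2\Delta$, and*
2. *every branching tree over $P_s$ that proves the bound $z^*-\Delta$ has at least $2^\Delta$ leaves.*

**Proof:** Choose $\Gamma\ge(b+2)^2$ so large that, for all $\ell\ge2$,
$$(\kappa+2)\Delta\le\frac g2\qquad\text{and}\qquad\Delta\le\frac{g^2}{256\Lambda^2k\ell^2}.$$
This is possible because both right-hand sides equal $k\,e^{-O(\ell)}$.

Propositions 4–6 give $z_s\le\hat z$. Proposition 8 now gives the bound on the expectation. It also shows that $\hat z\le z^*-(\kappa+2)\Delta$ with probability at least $1-e^{-\Delta}$. This implies the first statement, and Proposition 9 implies the second. ⋄

## 7 Conclusions

For the random grids of Section 2, the theorems give matching orders for the threshold as $k\to\infty$.

- If $\ell\ge(2/\gamma)\ln k$, generalized blossom inequalities solve the instance without branching, with probability at least $1-2/k$.
- If $2\le\ell\le(\ln k)/(2\Gamma)$, every branching tree over $P_s$ that proves optimality has at least $2^{\sqrt k}$ leaves, with probability at least $1-e^{-\sqrt k}$. For fixed $\ell$, the bound becomes $2^{\Omega(|V|)}$.

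For $\ell\ge7$ and $k\ge\Gamma$, the expected root gap lies between $ke^{-\Gamma\ell}$ and $4\Lambda ke^{-\gamma\ell}$. Irnich's explanation of his experiments is therefore correct in this model. Even exact separation of the two further families he suggests can move the threshold only by a constant factor.

The results are asymptotic. Our constants are far apart and do not predict running times at practical sizes. The lower bound does not cover general disjunctions, cuts derived from branching constraints, or other families of unbounded order. The counting argument behind (6), which involves many components at once, indicates where stronger cuts might be found. It remains open whether the transition occurs at $(\alpha+o(1))\ln k$ for a single constant $\alpha$.
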